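# Calibrated survival analysis when the correct working model changes at an unknown time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xu, Zhang, Gerhard and Tan (2026) obtain high-dimensional confidence intervals for treatment-specific survival probabilities and a hazard ratio. They assume a fixed number $K$ of time points, and that either censoring or survival is unrelated to the covariates throughout follow-up. We remove these restrictions. Our working models are a sparse logistic propensity score and sparse additive hazards whose coefficients vary freely over time. We construct root-$n$ confidence intervals and simultaneous bands that are valid whenever there is an unknown time such that the treatment and censoring models hold before it and the event model holds after it. The remaining hazards are arbitrary, subject to positivity. With $s$ active covariates out of $p$, we require $s\log(npK)\log^6(2K)=o(\sqrt n)$, although each hazard model has $sK$ free coefficients. The results extend to hazard ratios and to continuous time. Lower bounds show that the sparsity condition is sharp up to logarithmic factors, and that no other period-by-period pattern of misspecification can be tolerated.

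## 1 Introduction

Estimating a treatment-specific survival curve from observational data requires adjustment for confounding and for censoring. Augmented inverse probability weighted (IPW) estimators use working models for treatment, censoring and the event, and remain consistent when some of these are wrong (Robins & Rotnitzky 1992; Hubbard et al. 2000). In high dimensions the associated confidence intervals need not share this robustness. Once one model is misspecified, the regularization error of another enters at first order.

Xu et al. (2026) address this problem by calibrated estimation (Tan 2020; Ghosh & Tan 2022). Their Propositions 4–7 and Section 6 give intervals for survival probabilities and a Breslow–Peto hazard ratio, under three restrictions. First, the number $K$ of time points is fixed. Second, one of two conditions must hold over the whole follow-up: a correct propensity score (PS) model with covariate-free censoring (their CCP model), or a covariate-free event hazard (their CSP model). Third, the high-dimensional theory they invoke requires each regularized fit to have a sparse limit, even if its model is wrong.

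Two neighbouring literatures relax some of these restrictions. For uncensored outcomes, Liu et al. (2023), building on Athey et al. (2018) and Wang & Shah (2024), need only one of two models to be sparse and correct. Zhang et al. (2021) allow the correct model to differ between two treatment periods, but require sparse limits for all fits.

For censored outcomes, Díaz (2019) studies doubly robust inference in discrete time. Westling et al. (2024) and Luo et al. (2023) work in continuous time, but their inference with flexible fits requires all nuisance estimators to be consistent. Hou et al. (2023) and Fan et al. (2026) study a treatment coefficient within a high-dimensional conditional hazard model. That *consistency* can survive a change in which model is correct is also known (Molina et al. 2017; Westling et al. 2024).

Our aim is root-$n$ *inference* under such a change, in high dimensions and with many time points. The contributions are as follows.

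- We estimate sparse additive hazards with no smoothness in time, at a rate that is polylogarithmic in $K$. The fit adapts to the unknown time window on which the model holds (Proposition 1).
- We approximately solve the population calibration equations with no modelling or sparsity assumption (Proposition 2).
- Our main result gives intervals and simultaneous bands under an unknown change of the correct model (Proposition 3). The two conditions of Xu et al. are special cases of a change at the end or at the start of follow-up. The estimator can be made efficient when all models hold.
- We extend the result to hazard ratios and continuous time, and give lower bounds (Propositions 4–6).

Several ingredients are borrowed. Leaving a fit unchanged when it is already calibrated is an idea of Liu et al. (2023). Our recalibration adapts the online minimax method of Blackwell (1956) and Fudenberg & Levine (1999), with the exponential potential and online-to-batch conversion used by Gupta et al. (2021). The initial fit combines a Dantzig selector (Candès & Tao 2007; Bickel et al. 2009) with the adaptation rule of Lepski (1990) and Goldenshluger & Nemirovski (1997). Our norm on time comes from the Rademacher–Menshov dyadic decomposition.

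Section 2 gives the setup, and Section 3 reviews augmented IPW estimation. Section 4 constructs the estimator, and Section 5 presents the inferential results. All proofs are in the Supplement.

## 2 Setup

We observe $n$ independent copies of $O=(Y,\Delta,A,X)$. Here $A$ is a binary treatment, $X$ is a vector of baseline covariates, $Y=\min(U^{(A)},C^{(A)})$ and $\Delta=1\{U^{(A)}\le C^{(A)}\}$. Until Section 5.3, the potential censoring and event times satisfy $C^{(a)}\in\{u_0,\dots,u_K\}$ and $U^{(a)}\in\{u_1,\dots,u_{K+1}\}$, where $0=u_0<\dots<u_{K+1}$. As in Xu et al., we assume
$$A\perp U^{(a)}\mid X,\qquad U^{(a)}\perp C^{(a)}\mid A=a,X .$$
The first target is $S_{at}=P(U^{(a)}>u_t)$.

Fix a treatment $a$. For $0\le k\le K$, let $R_k=1\{A=a,\,Y\ge u_k\}$ and $Q_k=R_k1\{(Y,\Delta)\ne(u_k,1)\}$. With $Q_{-1}=1$,
$$1=Q_{-1}\ge R_0=Q_0\ge R_1\ge Q_1\ge\dots\ge R_K\ge Q_K. \tag{1}$$
Define censoring and event hazards by
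$$1-c_k(X)=\frac{E(R_k|X)}{E(Q_{k-1}|X)},\qquad 1-h_k(X)=\frac{E(Q_k|X)}{E(R_k|X)}. \tag{2}$$
Thus $h_0=0$, and $1-c_0(X)=\pi(X)=P(A=a|X)$. Put $G_k=\prod_{r\le k}(1-c_r)$ and $S_k=\prod_{r\le k}(1-h_r)$, which are functions of $X$. Empty products equal 1. Then
$$E(R_k|X)=G_kS_{k-1},\qquad E(Q_k|X)=G_kS_k,\qquad S_{at}=E\{S_t(X)\}.$$
The last identity is the standard identification formula. Our results about $E\{S_t(X)\}$ apply to any indicators satisfying (1).

Let $\mathcal X$ be a known set containing the support of $X$. Let $f:\mathcal X\to[-1,1]^p$ be a vector of covariate terms including an intercept. Fix a constant $M\ge10$.

**Assumption 1.** $P(Q_K=1|X)\ge1/M$ almost surely, and the eigenvalues of $E(ff^{\mathsf T})$ lie in $[1/M,M]$.

We say that the *PS model holds* if $\operatorname{logit}\pi(X)=\gamma^{\mathsf T}f(X)$, where $\gamma$ has at most $s$ nonzero entries, and $\pi(X)\le1-1/M$.

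For the hazards we use Aalen's (1989) additive model,
$$h_k(x;b)=\sum_{j=1}^p b_{jk}f_j(x).$$
Let $\mathcal B$ be the convex set of arrays $b$ with $b_{j0}=0$ for all $j$ and
$$0\le h_k(x;b)\le1-1/M,\qquad \sum_kh_k(x;b)\le\log M\qquad(x\in\mathcal X).$$
The *event model holds on* $J\subseteq\{1,\dots,K\}$ if some $b\in\mathcal B$ with at most $s$ nonzero rows satisfies
$$\sum_{k\in J}|h_k(X)-h_k(X;b)|\le1/n\quad\text{almost surely}.$$
The *censoring model holds on* $J$ if the same is true with $c_k(X)$ in place of $h_k(X)$. The tolerance $1/n$ is used only for continuous time.

**Scenario $k_0$** ($0\le k_0\le K+1$). The event model holds on $\{k\ge1:k\ge k_0\}$. If $k_0\ge1$, the PS model also holds, and the censoring model holds on $\{k\ge1:k<k_0\}$.

Scenario $0$ contains the CSP model. Scenario $K+1$ contains the PS model combined with the CCP model. In intermediate scenarios both hazard models may be wrong.

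We allow $p$, $s$, $K$, $k_0$ and the law of $O$ to depend on $n$. The bounds $s$ and $M$ are supplied by the user, while $k_0$ is unknown. Split the sample into parts $\mathcal D_1,\mathcal D_2$ of size $n_0\le n/3$ and a part $\mathcal D_3$ of size $n_1=n-2n_0$. Write $P_1,P_2,P_3$ for their sample averages. Expectations $E$ refer to a new observation, with all fitted quantities held fixed. Put
$$L=1+\lceil\log_2(K+1)\rceil,\qquad \ell=\log(npK).$$
Our rate condition is
$$s\,\ell\,L^6\sqrt n/n_0\to0. \tag{3}$$
If $s\ell L^6=o(\sqrt n)$, then (3) holds for $n_0=\lfloor n/3\rfloor$ and also for some $n_0=o(n)$. The symbol $\lesssim$ hides constants depending only on $M$.

## 3 Review: augmented IPW estimation

Call a weight sequence $w$ *admissible* if $1=w_{-1}\le w_0\le\dots\le w_K\lesssim1$. Call an array $m=(m_k^t:-1\le k\le K,\ 1\le t\le K)$ *admissible* if its entries lie in $[0,1]$, are nondecreasing in $k$ and nonincreasing in $t$, and equal 1 for $k\ge t$. Both may depend on $X$. Define the residuals
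$$\zeta_k(w)=w_kR_k-w_{k-1}Q_{k-1},\qquad \epsilon_k^t(m)=Q_km_k^t-R_km_{k-1}^t .$$
The augmented IPW function is
$$\phi_t(w,m)=m_{-1}^t+\sum_{k=0}^tw_k\epsilon_k^t(m)=w_tQ_t-\sum_{k=0}^tm_{k-1}^t\zeta_k(w), \tag{4}$$
with $\phi_0=1$. Let $\phi_t^*$ be its value at $w_k=1/G_k$ and $m_k^t=\prod_{k<r\le t}(1-h_r)$. Then $\phi_t^*-S_{at}$ is the nonparametric efficient influence function (Westling et al. 2024).

Write $\nabla v_k=v_k-v_{k-1}$, and multiply sequences entrywise. By (2),
$$E(\zeta_k|X)=S_{k-1}\nabla(wG)_k,\qquad E(\epsilon_k^t|X)=G_k\nabla(Sm^t)_k. \tag{5}$$
Since $S_t=m_{-1}^t+\sum_{k\le t}\nabla(Sm^t)_k$, it follows that
$$E(\phi_t|X)-S_t=\sum_{0\le r\le k\le t}\nabla(wG)_r\,\nabla(Sm^t)_k. \tag{6}$$
Every pair $r\le k$ has $r<k_0$ or $k\ge k_0$. This explains why consistency is possible in Scenario $k_0$.

Given fitted hazards $\hat c$ and $\hat h$, put $\hat w_k=\prod_{r\le k}(1-\hat c_r)^{-1}$ and $\hat m_k^t=\prod_{k<r\le t}(1-\hat h_r)$. For a set $J$ of periods, define the sequences
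$$\Xi_k^t(w;J)=\frac{1\{k\le t\}}{1-\hat h_k}\sum_{r\in J,\ r\le k}\hat m_{r-1}^t\zeta_r(w),\qquad
\Upsilon_k^t(m;J)=\frac1{1-\hat c_k}\sum_{r\in J,\ k\le r\le t}\hat w_r\epsilon_r^t(m).$$
We omit $J$ when it is $\{0,\dots,K\}$. In that case these are the derivatives of (4) with respect to $\hat h_k$ and $\hat c_k$. Calibration asks that they be orthogonal to the covariate terms; compare Supplement Section III of Xu et al.

## 4 Calibrating with an unknown change time

### 4.1 A norm on time

Adding up estimation errors period by period loses a power of $K$. We measure errors through their sums over intervals instead. Let $\mathcal T$ consist of $\{0,\dots,2^{L-1}-1\}$, its two halves, their halves, and so on down to singletons. For $z,v\in\mathbb R^{K+1}$, define
$$z(I)=\sum_{k\in I,\,k\le K}z_k,\qquad \|z\|^2=\sum_{I\in\mathcal T}z(I)^2,\qquad \|v\|_*=\max_{\|z\|\le1}\langle z,v\rangle,$$
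where $\langle z,v\rangle=\sum_kz_kv_k$. Both norms come from inner products. The usual vector norms are written $\|\cdot\|_1$, $\|\cdot\|_2$ and $\|\cdot\|_\infty$.

For an array $D$ with rows $D_j\in\mathbb R^{K+1}$, put
$$|D|_1=\sum_j\|D_j\|,\qquad |D|_2^2=\sum_j\|D_j\|^2,\qquad |D|_{(s)}=\max(|D|_2,\ |D|_1/\sqrt s).$$
The tuning parameters are
$$\eta=M_1\sqrt{L\ell/n_0},\qquad \delta=64M^2L\sqrt s\,\eta,\qquad \varrho=M_2L^2\delta .$$
The constants $M_1$ and then $M_2$ are chosen sufficiently large, depending only on $M$. Whenever a convex problem below has several solutions, we take the one of least Euclidean norm.

### 4.2 Fitting the working models

This step uses $\mathcal D_1$. Let $\hat\gamma$ minimize
$$P_1\big[\log\{1+\exp(\gamma^{\mathsf T}f)\}-R_0\gamma^{\mathsf T}f\big]+L^{-1/2}\eta\|\gamma\|_1 .$$
Let $\hat\pi$ be the fitted probability, truncated below at $1/(2M)$.

For the event hazard, the *windows* are the sets $J=\{k,\dots,K\}$ with $1\le k\le K+1$, the last being empty. For each window, let $\hat b^J$ minimize $|b|_1$ over the arrays $b\in\mathcal B$ that vanish outside $J$ and satisfy
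$$\max_j\big\|1_J\,P_1[f_j\{R-Q-R\,h(X;b)\}]\big\|\le\eta. \tag{7}$$
Set $\hat b^J=0$ if there is no such array. Next, find the largest window $\hat J$ for which some $\hat b\in\mathcal B$ satisfies
$$|\hat b1_J-\hat b^J|_{(s)}\le\delta\quad\text{for all windows }J\subseteq\hat J. \tag{8}$$
Put $\hat h_k(x)=h_k(x;\hat b)$ for all $k$.

Obtain $\hat c_1,\dots,\hat c_K$ in the same way, with windows $\{1,\dots,k-1\}$ and with $(R_k,Q_k)$ replaced by $(Q_{k-1},R_k)$. Put $\hat c_0=1-\hat\pi$. The constraints in $\mathcal B$ make $\hat w$ and $\hat m$ admissible whether or not any model holds. Finally, let $g$ be the $2p$-vector formed from $f$ and $\hat\pi(1-\hat\pi)f$.

**Proposition 1.** *Suppose that Assumption 1, condition (3) and Scenario $k_0$ hold. Let*
$$d=(\hat h-h)1_{[k_0,K]},\qquad d'=(\hat c-c)1_{[0,k_0)} .$$
*With probability $1-O(n^{-3})$, we can write $d(X)=\sum_jg_j(X)D_j+\omega(X)$ almost surely, where*
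$$|D|_{(s)}\lesssim\delta,\qquad E\|\omega\|_1\lesssim\delta^2,\qquad E\|d\|^2\lesssim\delta^2 .$$
*The same statement holds for $d'$.*

### 4.3 Screening and recalibration

This step uses $\mathcal D_2$. We keep each fit on as long a stretch as it is calibrated, and replace it elsewhere.

**Screening.** A family of sequences $F^t(O)$ *passes* if
$$\max_t\sum_j\big(\|P_2\,g_jF^t\|_*-\eta\big)_+^2\le\varrho^2 .$$
Let $k_w$ be the largest $k\in\{0,\dots,K+1\}$ for which $\Xi^t(\hat w;[0,k))$ passes. Let $k_m$ be the smallest $k$ in this range for which $\Upsilon^t(\hat m;[k,K])$ passes. Both exist, because an empty set of periods always passes.

**Recalibration.** Let $\mathcal P$ be the set of distributions of the indicators (1) under which $Q_K=1$ has probability at least $1/M$. Let $\mathcal W(x)$ be the polytope of nondecreasing sequences with $w_k=\hat w_k(x)$ for $-1\le k<k_w$ and $w_K\le M\hat w_{k_w-1}(x)$. Define
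$$V(O,w)=\big\{g_j(X)\,\Xi^t(w;[k_w,K])\big\}_{j,t},\qquad \Phi(T)=\sum_{j,t}\cosh(\lambda\|T_{jt}\|_*),\qquad \lambda=\sqrt{\ell/(Ln_0)} .$$
Starting from $T_0=0$, run through the observations $O_1,\dots,O_{n_0}$ of $\mathcal D_2$:
$$w^{(i)}(x)=\operatorname*{argmin}_{w\in\mathcal W(x)}\ \max_{P\in\mathcal P}\ E_{P,x}\,\Phi'(T_{i-1})[V(O,w)],\qquad T_i=T_{i-1}+V\{O_i,w^{(i)}(X_i)\}. \tag{9}$$
Here $\Phi'(T)[V]$ is a directional derivative. The expectation $E_{P,x}$ fixes $X=x$ and draws the indicators from $P$. Put $\tilde w=n_0^{-1}\sum_iw^{(i)}$.

Obtain $\tilde m$ by the same recursion, with $V(O,m)=\{g_j(X)\Upsilon^t(m;[0,k_m))\}_{j,t}$. The minimum is now over admissible arrays with $m_k^t=\hat m_k^t(x)$ for $k\ge k_m-1$.

Each problem in (9) is a linear program. If $f(\mathcal X)$ is a box, for example, the whole procedure consists of polynomially many convex programs of polynomial size.

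**Proposition 2.** *Suppose that Assumption 1 and condition (3) hold. No working model need be correct. With probability $1-O(n^{-3})$, both $F^t=\Xi^t(\tilde w)$ and $F^t=\Upsilon^t(\tilde m)$ satisfy*
$$\max_t\sum_j\big(\|E\,g_jF^t\|_*-3\eta\big)_+^2\le\varrho^2 .$$

Recalibration need not produce accurate estimates of the nuisance functions. It must therefore leave each fit unchanged on the window where Scenario $k_0$ makes it accurate. We show that $k_m\le k_0\le k_w$ with high probability, which ensures this. The change time itself is not estimated, and no lower bound on the amount of misspecification is needed.

## 5 High-dimensional inference

### 5.1 Survival probabilities

Put $\tilde\phi_t=\phi_t(\tilde w,\tilde m)$, and define
$$\hat S_{at}=P_3\tilde\phi_t,\qquad \hat\sigma_t^2=P_3(\tilde\phi_t-\hat S_{at})^2 .$$
Fix $\alpha\in(0,1)$ and a period $t_0$. With independent standard normal variables $Z_i$, let $\hat z$ be the $(1-\alpha)$-quantile, given the data, of
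$$\max_{t\ge t_0}\Big|n_1^{-1/2}\sum_{i\in\mathcal D_3}Z_i\{\tilde\phi_t(O_i)-\hat S_{at}\}\Big| .$$
Let $z_{\alpha/2}$ be the $(1-\alpha/2)$-quantile of the standard normal distribution.

**Proposition 3 (main result).** *Suppose that Assumption 1 and condition (3) hold, and that Scenario $k_0$ holds for some unknown $k_0$.*

*(i) With probability $1-O(n^{-3})$,*
$$\max_{1\le t\le K}\big|\hat S_{at}-S_{at}-(P_3-E)\tilde\phi_t\big|\lesssim s\ell L^5/n_0=o(n^{-1/2}).$$
*Moreover, $|\tilde\phi_t|\lesssim1$ and $\operatorname{var}(\tilde\phi_t)\ge(1-S_{at})/M^2$.*

*(ii) Suppose that $S_{at_0}\le1-1/M$. For each $t\ge t_0$, the interval $\hat S_{at}\pm z_{\alpha/2}\hat\sigma_t/\sqrt{n_1}$ has asymptotic coverage $1-\alpha$. Also,*
$$P\big(|\hat S_{at}-S_{at}|\le\hat z/\sqrt{n_1}\ \text{ for all }t\ge t_0\big)\to1-\alpha .$$

*(iii) If Scenarios $0$ and $K+1$ both hold and $n_0=o(n)$, then for each $t$*
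$$\hat S_{at}=n^{-1}\sum_{i=1}^n\phi_t^*(O_i)+o_p(n^{-1/2}).$$

These statements hold along every sequence of laws satisfying the conditions. Coverage is therefore uniform over the union of all scenarios. The function $\tilde\phi_t$ need not converge, and the number $sK$ of free coefficients may far exceed $n$. For bounded $K$ and $p\ge n$, the sparsity requirement reduces to $s\log p=o(\sqrt n)$.

### 5.2 Hazard ratios

Let $q_{ak}=1-S_{ak}/S_{a,k-1}$. Define the log hazard ratio $\theta^*$ as the root of
$$\Psi(\theta;\nu)=\sum_{k=1}^K\frac{W_{1k}W_{0k}}{W_{1k}\mathrm e^\theta+W_{0k}}(q_{1k}-\mathrm e^\theta q_{0k}),$$
where $\nu$ collects the sequences $(S_{ak})_k$ and $(W_{ak})_k$ for $a=0,1$. We consider two choices of weights.

- The weights $W_{ak}=E\{P(Y\ge u_k|A=a,X)\}$ give the parameter $\breve\theta_{\rm wBP}$ of Xu et al.
- The weights $W_{ak}=S_{a,k-1}$ give a discrete version of the censoring-free parameter of Luo et al. (2023).

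Both roots equal the common log ratio when $q_{1k}/q_{0k}$ is constant in $k$.

For the first choice, estimate $W_{ak}$ by applying the same procedure, with the same sample split, to the indicators
$$R_0'=Q_0'=R_0,\qquad R_k'=R_{k-1},\qquad Q_k'=R_k\quad(k\ge1). \tag{10}$$
Their censoring hazards vanish for $k\ge1$. Hence they satisfy Scenario $K+1$ whenever the PS model holds.

For either choice, write the estimator of $\nu$ as $\hat\nu=P_3\tilde\phi$. Let $\hat\theta$ be the root of $\Psi(\cdot;\hat\nu)$ closest to zero, or zero if there is none. Define
$$\chi=-\frac{\partial_\nu\Psi(\theta^*;\nu)[\tilde\phi]}{\partial_\theta\Psi(\theta^*;\nu)} .$$
Let $\hat\sigma^2$ be the sample variance over $\mathcal D_3$ of the same expression evaluated at $(\hat\theta,\hat\nu)$.

**Proposition 4.** *Suppose that (3) holds, and that Assumption 1 and $S_{aK}\le1-1/M$ hold for $a=0,1$. Suppose that each indicator sequence used satisfies some scenario, possibly with different change times. Then*
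$$\hat\theta-\theta^*=(P_3-E)\chi+o_p(n^{-1/2}),\qquad |\chi|\lesssim1,\qquad \hat\sigma^2=\operatorname{var}(\chi)+o_p(1).$$
*If $1/\operatorname{var}(\chi)=O_p(1)$, the interval $\hat\theta\pm z_{\alpha/2}\hat\sigma/\sqrt{n_1}$ has asymptotic coverage $1-\alpha$.*

### 5.3 Continuous time

Now let $U^{(a)}$ and $C^{(a)}$ have hazard rates $\lambda^U(u|x)$ and $\lambda^C(u|x)$ on $[0,1]$, given $A=a$ and $X=x$. Suppose that these rates, $1/\pi$ and $1/(1-\pi)$ are bounded by a constant on $\mathcal X$, and take $M$ sufficiently large. Put $K=\lceil n\log n\rceil$ and $u_k=k/K$. Apply the method to $R_0=Q_0=1\{A=a\}$ and
$$Q_k=1\{A=a,\,Y>u_k\},\qquad R_k=Q_k+1\{A=a,\ u_{k-1}<Y\le u_k,\ \Delta=1\}.$$

Call a hazard rate *additive* on an interval if it equals $\beta(u)^{\mathsf T}f(x)$ there for all $x\in\mathcal X$. Here $\beta$ is any measurable function with at most $s$ components that are not identically zero.

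**Proposition 5.** *Suppose that (3) and the eigenvalue condition in Assumption 1 hold. Suppose also that one of the following holds:*

- *$\lambda^U$ is additive on $[0,1]$;*
- *the PS model holds and, for some unknown $u^*\in(0,1]$, $\lambda^C$ is additive on $[0,u^*]$ and $\lambda^U$ is additive on $(u^*,1]$.*

*Then Proposition 3(ii) holds for $S_a(u)=P(U^{(a)}>u)$ on any interval $[u',1]$ with $S_a(u')\le1-2/M$, the estimates being extended as step functions.*

*If the conditions hold in both arms and $S_a(1)\le1-2/M$, then Proposition 4 holds for the root of*
$$\int_0^1\frac{W_1W_0}{W_1\mathrm e^\theta+W_0}\,(\mathrm d\Lambda_1-\mathrm e^\theta\,\mathrm d\Lambda_0),\qquad \Lambda_a=-\log S_a .$$
*Here $W_a=S_a$ or, provided the PS model holds, $W_a(u)=E\{P(Y\ge u|A=a,X)\}$.*

Thus $s\log(np)\log^6n=o(\sqrt n)$ suffices in continuous time.

### 5.4 Lower bounds and limitations

We return to discrete time. Part (i) below adapts the sparse mixture argument of Cai & Guo (2017). Part (ii) adapts the argument of Robins & Ritov (1997).

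**Proposition 6.** *Let $X$ be uniform on $\mathcal X=\{-1,1\}^{p-1}$ and $f=(1,X^{\mathsf T})^{\mathsf T}$, with $p\ge n$ and $\log p=o(n)$. Let $\alpha<1/2$. Consider an interval for $S_{aK}$ with asymptotic coverage at least $1-\alpha$, uniformly over the laws that satisfy Assumption 1 and belong to one of the classes below. There is a law satisfying all working models under which its length is at least $\ell_*$ with probability at least $1-2\alpha-o(1)$, where $\ell_*$ is as follows.*

*(i) For Scenario $0$ with $2\le s\le p^{1/3}$, we have $\ell_*\gtrsim\min\{s\log p/n,\ \sqrt{\log p/n}\}$.*

*(ii) Fix $r\le k$ with $k\ge1$. For the class in which the working models hold except that $c_r$ and $h_k$ are unrestricted, we have $\ell_*=1/32$.*

Part (i) rules out root-$n$ intervals when $s\log p/\sqrt n\to\infty$. For part (ii), designate any collection of the $c_r$ and $h_k$ as unrestricted. If every unrestricted event period precedes every unrestricted treatment or censoring period, some Scenario $k_0$ holds. Otherwise part (ii) applies, and valid intervals cannot even shrink.

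We do not claim that the power of $L$ in (3) is optimal. The method needs sample splitting and the bounds $s$ and $M$, and we have not studied it numerically. Two features of Xu et al. are not recovered. They give expansions around a limit value when all models are wrong. Also, for $\breve\theta_{\rm wBP}$ under a wrong PS model they use an auxiliary linear outcome model, whereas we need an additive hazard for the indicators (10).

## References

Aalen, O. (1989) A linear regression model for the analysis of life times, *Statistics in Medicine*, 8, 907–925.

Athey, S., Imbens, G., and Wager, S. (2018) Approximate residual balancing: debiased inference of average treatment effects in high dimensions, *Journal of the Royal Statistical Society B*, 80, 597–623.

Bickel, P., Ritov, Y., and Tsybakov, A. (2009) Simultaneous analysis of Lasso and Dantzig selector, *Annals of Statistics*, 37, 1705–1732.

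Blackwell, D. (1956) An analog of the minimax theorem for vector payoffs, *Pacific Journal of Mathematics*, 6, 1–8.

Cai, T. and Guo, Z. (2017) Confidence intervals for high-dimensional linear regression: minimax rates and adaptivity, *Annals of Statistics*, 45, 615–646.

Candès, E. and Tao, T. (2007) The Dantzig selector: statistical estimation when $p$ is much larger than $n$, *Annals of Statistics*, 35, 2313–2351.

Chernozhukov, V., Chetverikov, D., and Kato, K. (2017) Central limit theorems and bootstrap in high dimensions, *Annals of Probability*, 45, 2309–2352.

Díaz, I. (2019) Statistical inference for data-adaptive doubly robust estimators with survival outcomes, *Statistics in Medicine*, 38, 2735–2748.

Fan, Y., Gao, L., Li, D., and Lv, J. (2026) HSCI: Neyman-orthogonal causal inference under high-dimensional proportional hazards, arXiv:2606.14132.

Fudenberg, D. and Levine, D. (1999) An easier way to calibrate, *Games and Economic Behavior*, 29, 131–137.

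Ghosh, S. and Tan, Z. (2022) Doubly robust semiparametric inference using regularized calibrated estimation with high-dimensional data, *Bernoulli*, 28, 1675–1703.

Goldenshluger, A. and Nemirovski, A. (1997) On spatially adaptive estimation of nonparametric regression, *Mathematical Methods of Statistics*, 6, 135–170.

Gupta, V., Jung, C., Noarov, G., Pai, M., and Roth, A. (2021) Online multivalid learning: means, moments, and prediction intervals, arXiv:2101.01739.

Hoeffding, W. (1963) Probability inequalities for sums of bounded random variables, *Journal of the American Statistical Association*, 58, 13–30.

Hou, J., Bradic, J., and Xu, R. (2023) Treatment effect estimation under additive hazards models with high-dimensional confounding, *Journal of the American Statistical Association*, 118, 327–342.

Hubbard, A., van der Laan, M., and Robins, J. (2000) Nonparametric locally efficient estimation of the treatment specific survival distribution with right censored data and covariates in observational studies, in *Statistical Models in Epidemiology, the Environment, and Clinical Trials*, 135–177, Springer.

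Lepski, O. (1990) On a problem of adaptive estimation in Gaussian white noise, *Theory of Probability and Its Applications*, 35, 454–466.

Liu, L., Wang, X., and Wang, Y. (2023) Root-n consistent semiparametric learning with high-dimensional nuisance functions under minimal sparsity, arXiv:2305.04174.

Luo, J., Rava, D., Bradic, J., and Xu, R. (2023) Doubly robust estimation under possibly misspecified marginal structural Cox model, arXiv:2311.07752.

Molina, J., Rotnitzky, A., Sued, M., and Robins, J. (2017) Multiple robustness in factorized likelihood models, *Biometrika*, 104, 561–581.

Pinelis, I. (1994) Optimum bounds for the distributions of martingales in Banach spaces, *Annals of Probability*, 22, 1679–1706.

Robins, J. and Ritov, Y. (1997) Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models, *Statistics in Medicine*, 16, 285–319.

Robins, J. and Rotnitzky, A. (1992) Recovery of information and adjustment for dependent censoring using surrogate markers, in *AIDS Epidemiology: Methodological Issues*, 297–331, Birkhäuser.

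Tan, Z. (2020) Model-assisted inference for treatment effects using regularized calibrated estimation with high-dimensional data, *Annals of Statistics*, 48, 811–837.

Wang, Y. and Shah, R. (2024) Debiased inverse propensity score weighting for estimation of average treatment effects with high-dimensional confounders, *Annals of Statistics*, 52, 1978–2003.

Westling, T., Luedtke, A., Gilbert, P., and Carone, M. (2024) Inference for treatment-specific survival curves using machine learning, *Journal of the American Statistical Association*, 119, 1541–1553.

Xu, W., Zhang, Y., Gerhard, T., and Tan, Z. (2026) Re-examining and calibrating weighted survival analysis for causal inference, arXiv:2605.15702.

Zhang, Y., Ji, W., and Bradic, J. (2021) Dynamic treatment effects: high-dimensional inference under model misspecification, arXiv:2111.06818.

# Supplementary Material

Throughout, $n$ is sufficiently large. Condition (3) implies $s\ell/\sqrt{n_0}\to0$ and $L^{12}=o(n)$.

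## I Auxiliary results

Define $|v|_{\rm BV}=\|v\|_\infty+\sum_k|\nabla v_k|$, so that $|vv'|_{\rm BV}\le|v|_{\rm BV}|v'|_{\rm BV}$. Call a sequence *tame* if $|v|_{\rm BV}\lesssim1$.

**Lemma S1.** *Let $v,y,z\in\mathbb R^{K+1}$.*

*(a) $\|z\|\le\sqrt L\|z\|_1$ and $\|v\|_*\le\sqrt L|v|_{\rm BV}$.*

*(b) $\|vz\|\le2L|v|_{\rm BV}\|z\|$ and $\|vz\|_*\le2L|v|_{\rm BV}\|z\|_*$.*

*(c) For any family $\mathcal I\subseteq\mathcal T$ of disjoint intervals,*
$$\sum_{I\in\mathcal I}\Big|\sum_{r,k\in I,\ r\le k}y_rz_k\Big|\le2\|y\|\|z\| .$$
*The same bound holds with $r<k$. In particular, the forward and backward cumulative sums of $z$ have $\|\cdot\|_*$-norm at most $2\|z\|$.*

**Proof.** (a) Each of the $L$ levels of $\mathcal T$ contributes at most $\|z\|_1^2$ to $\|z\|^2$. An initial segment of a dyadic interval is a disjoint union of at most $L$ dyadic intervals. The sum of $z$ over such a segment is therefore at most $\sqrt L\|z\|$ in absolute value. Now
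$$v=v_K1_{[0,K]}+\sum_{k<K}(v_k-v_{k+1})1_{[0,k]},$$
and the absolute coefficients sum to at most $|v|_{\rm BV}$. This gives the second bound.

(b) By the same representation it suffices to treat $v=1_{[0,k]}$. A dyadic interval not containing $k$ is either contained in $[0,k]$ or disjoint from it. Each of the $L$ intervals containing $k$ meets $[0,k]$ in an initial segment. Hence $\|vz\|^2\le(1+L^2)\|z\|^2$. The second bound follows by duality.

(c) Each pair $r<k$ in $I$ lies in the left and right halves $J^-,J^+$ of exactly one dyadic interval $J\subseteq I$. The inner sum thus equals
$$\sum_{k\in I}y_kz_k+\sum_{J\subseteq I,\ |J|>1}y(J^-)z(J^+).$$
Sum over $I$ and apply the Cauchy–Schwarz inequality to each part. ∎

We record some bounds for admissible $w$ and $m$. Since
$$\zeta_k=R_k\nabla w_k-w_{k-1}(Q_{k-1}-R_k),\qquad \epsilon_k^t=R_k\nabla m_k^t-m_k^t(R_k-Q_k),$$
the ordering (1) gives
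$$\sum_k|\zeta_k|\lesssim1,\qquad \sum_{k\le t}|\epsilon_k^t|\le2. \tag{S1}$$
Bounded monotone sequences are tame. So are $1/(1-\hat h)$ and $1/(1-\hat c)$, by the constraints in $\mathcal B$ and the truncation of $\hat\pi$. It follows that $\Xi^t(w;J)$ and $\Upsilon^t(m;J)$ are tame, and
$$\|\Xi^t(w;J)\|_*+\|\Upsilon^t(m;J)\|_*\lesssim\sqrt L. \tag{S2}$$
The second form of (4) shows that $t\mapsto\phi_t(w,m)$ is tame, because each $t\mapsto1\{k\le t\}m_{k-1}^t$ is tame. None of these bounds depends on $M_1$ or $M_2$.

The next lemma is a version of the hyperbolic cosine argument of Pinelis (1994).

**Lemma S2.** *Let $V_1,\dots,V_{n_0}$ be adapted to a filtration $(\mathcal F_i)$. Suppose that each consists of $N$ vectors of norm at most $B$ in a finite-dimensional inner product space. Put $T_i=V_1+\dots+V_i$. For $0<\lambda\le1/B$, let $\Phi(T)$ be the sum of $\cosh(\lambda\|\cdot\|)$ over the $N$ components of $T$. Suppose that*
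$$E\{\Phi'(T_{i-1})[V_i]\mid\mathcal F_{i-1}\}\le0\quad\text{for all }i .$$
*Then, with probability at least $1-2N\mathrm e^{-3\ell}$, every component of $T_{n_0}$ has norm at most $2n_0\lambda B^2+3\ell/\lambda$. For martingale differences, this bound can be taken to be $5B\sqrt{n_0\ell}$.*

**Proof.** The Hessian of $z\mapsto\cosh(\lambda\|z\|)$ has eigenvalues $\lambda^2\cosh(\lambda\|z\|)$ and $\lambda\sinh(\lambda\|z\|)/\|z\|$, of which the first is larger. Moving $z$ by at most $B$ multiplies the function by at most $\mathrm e$. Taylor's theorem gives
$$\Phi(T_i)\le(1+2\lambda^2B^2)\Phi(T_{i-1})+\Phi'(T_{i-1})[V_i].$$
Thus $E\Phi(T_{n_0})\le N\exp(2n_0\lambda^2B^2)$. Apply Markov's inequality and $\cosh x\ge\mathrm e^x/2$. For martingale differences, take $\lambda=B^{-1}\sqrt{\ell/n_0}$. ∎

We apply Lemma S2 to $O(p^2K^2)$ vectors in total. The combined failure probability is therefore $O(n^{-3})$.

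**Lemma S3.** *Write $E_X=E(\cdot|X)$, and define $d,d'$ as in Proposition 1. Let $w,m$ be admissible, with $w_k=\hat w_k$ for $k<k_0$ and $m_k^t=\hat m_k^t$ for $k\ge k_0-1$. Then*
$$\big|E_X\phi_t(w,m)-S_t-\langle d,E_X\Xi^t(w)\rangle-\langle d',E_X\Upsilon^t(m)\rangle\big|\lesssim L^2(\|d\|^2+\|d'\|^2). \tag{S3}$$
*Moreover,*
$$\|E_X\Xi^t(\hat w;[0,k_0))\|_*\lesssim L^2\|d'\|,\qquad \|E_X\Upsilon^t(\hat m;[k_0,K])\|_*\lesssim L^2\|d\|. \tag{S4}$$

**Proof.** All summation indices are at most $t$. The sequences $\kappa=wG$, $\mu=Sm^t$, $\hat\kappa=\hat wG$ and $\hat\mu=S\hat m^t$ are tame. Put $y=d/(1-\hat h)$ and $y'=d'/(1-\hat c)$. Taking ratios of consecutive terms gives
$$\nabla\kappa_r=\kappa_{r-1}y_r'\quad(r<k_0),\qquad \nabla\mu_k=\mu_{k-1}y_k\quad(k\ge k_0). \tag{S5}$$
By (5),
$$\langle d,E_X\Xi^t(w)\rangle=\sum_{r\le k}\hat\mu_{r-1}\nabla\kappa_r\,y_k,\qquad
\langle d',E_X\Upsilon^t(m)\rangle=\sum_{r\le k}y_r'\,\hat\kappa_k\nabla\mu_k. \tag{S6}$$

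Call a sum of $z_rz_k'$ over $r\le k$, or over $r<k$, *quadratic* if each of $z,z'$ is a tame multiple of $d$ or $d'$. By Lemma S1(b) and (c), a quadratic sum obeys the bound in (S3). By (S5), the following are quadratic:

- the part of (6) with $r<k_0\le k$;
- the part of the first sum in (S6) with $r<k_0$;
- the part of the second sum in (S6) with $k\ge k_0$.

For $r\ge k_0$ we have $\hat\mu_{r-1}=\mu_{r-1}$. The part of (6) with $r\ge k_0$, minus the corresponding part of the first sum in (S6), is
$$\sum_{k_0\le r\le k}\nabla\kappa_r(\mu_{k-1}-\mu_{r-1})y_k=\sum_{k_0\le i<k}(\kappa_i-\kappa_{k_0-1})\mu_{i-1}y_i\,y_k .$$
For $k<k_0$ we have $\hat\kappa_k=\kappa_k$. Put $t'=\min(t,k_0-1)$. The part of the second sum in (S6) with $k<k_0$, minus the corresponding part of (6), is
$$\sum_{r\le k\le t'}y_r'(\kappa_k-\kappa_{r-1})\nabla\mu_k=\sum_{r\le i\le t'}y_r'\,\kappa_{i-1}(\mu_{t'}-\mu_{i-1})y_i' .$$
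Both differences are quadratic. This accounts for all terms and proves (S3).

By (5) and (S5), each sequence in (S4) is a tame multiple of a cumulative sum of a tame multiple of $d'$ or $d$, respectively. Apply Lemma S1(b), then (c), then (b) again. ∎

## II Technical details

**Proof of Proposition 1.** Let $J_0$ be the event window of Scenario $k_0$, and let $b$ be the corresponding coefficient array. For a window $J\subseteq J_0$, the sequence $1_Jf_j\{R-Q-R\,h(X;b)\}$ has $\|\cdot\|_1$-norm at most $1+\log M$. Its mean has $\|\cdot\|_1$-norm at most $1/n$. By Lemmas S1(a) and S2, if $M_1$ is large then $b1_J$ satisfies (7) for all such $J$.

Lemma S2 also gives
$$\max_{j,j'}|(P_1-E)Q_Kf_jf_{j'}|\lesssim\sqrt{\ell/n_0}. \tag{S7}$$
By Assumption 1, the eigenvalues of $E(Q_Kff^{\mathsf T})$ are at least $M^{-2}$.

Fix a window $J\subseteq J_0$. Put $D=\hat b^J-b1_J$, $y=\sum_jf_jD_j$ and $z_j=P_1(f_jRy)$. Since both arrays satisfy (7), $\|z_j\|\le2\eta$. Minimality of $|\hat b^J|_1$ and row sparsity of $b$ give $|D|_1\le2\sqrt s|D|_2$.

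The sequence $R$ is nonincreasing and binary, and it is identically 1 when $Q_K=1$. Hence, for every $I\in\mathcal T$,
$$\sum_{r,k\in I,\ r\le k}y_rR_ky_k=\frac12\Big(\sum_{k\in I}R_ky_k\Big)^2+\frac12\sum_{k\in I}R_ky_k^2\ \ge\ \frac12Q_K\,y(I)^2 .$$
Average over $\mathcal D_1$, sum over $I$, and apply Lemma S1(c) to each of the $L$ levels. This gives
$$\frac12\sum_IP_1\{Q_Ky(I)^2\}\le2L\sum_j\|D_j\|\|z_j\|\le8L\sqrt s\,\eta\,|D|_2 .$$
On the other hand, (S7) and $s\sqrt{\ell/n_0}\to0$ give
$$\sum_IP_1\{Q_Ky(I)^2\}\ge M^{-2}|D|_2^2-O(\sqrt{\ell/n_0})|D|_1^2\ge|D|_2^2/(2M^2).$$
Therefore $|D|_{(s)}\le2|D|_2\le\delta$.

It follows that $b$ satisfies (8) on all windows contained in $J_0$. Hence $\hat J\supseteq J_0$, and $|(\hat b-b)1_{J_0}|_{(s)}\le2\delta$. Take this array, padded with zero rows, as the $D$ of the proposition. The remainder satisfies $\|\omega\|_1\le1/n\le\delta^2$. Also $E\|d\|^2\le2M|D|_2^2+2L/n^2\lesssim\delta^2$.

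The same argument applies to the entries $k\ge1$ of $d'$. It remains to treat $d_0'=\pi-\hat\pi$ when $k_0\ge1$. Put $\eta_0=\eta/\sqrt L$, $v=\hat\gamma-\gamma$ and $\bar v=v/(1+\|v\|_1)$. By Lemma S2, the logistic score at $\gamma$ has maximum norm at most $\eta_0/2$.

By convexity, the penalized loss at $\gamma+\bar v$ is at most its value at $\gamma$. Since $\|\bar v\|_1<1$, the logistic curvature is $\gtrsim1$ on the segment between these points. With $\mathcal S$ the support of $\gamma$, we obtain
$$P_1(\bar v^{\mathsf T}f)^2\lesssim\eta_0\big(3\|\bar v_{\mathcal S}\|_1-\|\bar v_{\mathcal S^c}\|_1\big).$$
Thus $\|\bar v\|_1\le4\sqrt s\|\bar v\|_2$. Using $Q_K\le1$ and (S7), we get $\|\bar v\|_2\lesssim\sqrt s\,\eta_0$. Hence $\|\bar v\|_1\to0$, so $v$ obeys the same bounds and the truncation of $\hat\pi$ is almost surely inactive.

Taylor's theorem now gives $d_0'=-\hat\pi(1-\hat\pi)v^{\mathsf T}f+O\{(v^{\mathsf T}f)^2\}$. Take $-v_j1_{\{0\}}$ as the last $p$ rows of $D$. Since $\|1_{\{0\}}\|=\sqrt L$, $|d_0'|\le|v^{\mathsf T}f|$ and $E(v^{\mathsf T}f)^2\lesssim s\eta^2/L$, all three bounds follow. ∎

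**Proof of Proposition 2.** Condition on $\mathcal D_1$. By (S2) and Lemma S2, for large $M_1$,
$$\max_{j,t}\|(P_2-E)g_jF^t\|_*\le\eta\quad\text{for all }2(K+2)\text{ families screened}. \tag{S8}$$
We analyze (9) with $k_w$ fixed, and then take a union bound over its $K+2$ possible values.

Fix $x$ and $P\in\mathcal P$, and let $c^P,h^P$ be the hazards (2) of $P$. Define $w_k=\hat w_k(x)$ for $k<k_w$, and $w_k=w_{k-1}/(1-c_k^P)$ for $k\ge k_w$. Then $w\in\mathcal W(x)$, because $\prod_k(1-c_k^P)\ge1/M$. By (5), $E_{P,x}\zeta_k(w)=0$ for $k\ge k_w$, so $E_{P,x}V(O,w)=0$.

The objective in (9) is affine in each of $w$ and $P$, and both range over compact convex sets. By the minimax theorem its value is at most zero. The true conditional law of the indicators belongs to $\mathcal P$, so the hypothesis of Lemma S2 holds with $B\lesssim\sqrt L$. Every component of $T_{n_0}/n_0$ therefore has norm $\lesssim\sqrt{L\ell/n_0}$.

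Let $V_i=T_i-T_{i-1}$. Lemma S2 gives the same bound for the average of the martingale differences $V_i-E(V_i|\mathcal F_{i-1})$. Since $V$ is affine in $w$,
$$n_0^{-1}\sum_iE(V_i|\mathcal F_{i-1})=E\,V\{O,\tilde w(X)\}.$$
For large $M_1$ we conclude that
$$\max_{j,t}\|E\,g_j\Xi^t(\tilde w;[k_w,K])\|_*\le\eta .$$
Now $\Xi^t(\tilde w)=\Xi^t(\hat w;[0,k_w))+\Xi^t(\tilde w;[k_w,K])$, and the first family on the right passes. Together with (S8), this proves the claim for $\tilde w$.

For $\tilde m$, respond to $P$ with the array generated by the hazards $h_k^P$ for $k<k_m$ and $\hat h_k(x)$ for $k\ge k_m$. This array is feasible. By (5), it satisfies $E_{P,x}\epsilon_k^t=0$ for all $k\le t$ with $k<k_m$. The rest of the argument is unchanged. ∎

**Proof of Proposition 3.** (i) We work on the events of Propositions 1 and 2, including (S8). The largest eigenvalue of $E(gg^{\mathsf T})$ is at most $2M$. Applying the Cauchy–Schwarz inequality to each coordinate in an orthonormal basis for $\|\cdot\|_*$ gives, for any bounded random sequence $F$,
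$$\sum_j\|E\,g_jF\|_*^2\le2M\,E\|E_XF\|_*^2 .$$
Take $F=\Xi^t(\hat w;[0,k_0))$ or $F=\Upsilon^t(\hat m;[k_0,K])$. By (S8), (S4) and Proposition 1,
$$\sum_j(\|P_2g_jF\|_*-\eta)_+^2\le\sum_j\|E\,g_jF\|_*^2\lesssim L^4\delta^2 .$$
The constant does not depend on $M_2$. For large $M_2$ both families pass, and hence $k_m\le k_0\le k_w$.

Lemma S3 therefore applies to $(\tilde w,\tilde m)$. By Propositions 1 and 2 and the boundedness of $\Xi^t$,
$$|E\langle d,\Xi^t(\tilde w)\rangle|\le\sum_j\|D_j\|\,\|E\,g_j\Xi^t(\tilde w)\|_*+O(\delta^2)\le3\eta|D|_1+\varrho|D|_2+O(\delta^2)\lesssim L^2\delta^2 .$$
The same bound holds for $E\langle d',\Upsilon^t(\tilde m)\rangle$. Taking expectations in (S3) gives
$$\max_t|E\tilde\phi_t-S_{at}|\lesssim L^2\delta^2\lesssim s\ell L^5/n_0 ,$$
which is the stated expansion. Boundedness of $\tilde\phi_t$ follows from (S1).

For the variance, fix $X$. Compare an outcome with $Q_t=1$ to one with an observed event in period $k\le t$. By (4), the two values of $\tilde\phi_t$ differ by
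$$\tilde w_k\tilde m_k^t+\sum_{k<r\le t}\tilde w_r\nabla\tilde m_r^t\ \ge\ \tilde m_k^t+(1-\tilde m_k^t)=1 .$$
Given $X$, the first kind of outcome has probability at least $1/M$. The second has probability $\sum_{k\le t}G_kS_{k-1}h_k\ge(1-S_t)/M$. A variance is half the mean squared difference of two independent copies, so $\operatorname{var}(\tilde\phi_t|X)\ge(1-S_t)/M^2$. Now take expectations.

(ii) Given $\mathcal D_1$ and $\mathcal D_2$, the summands are independent, identically distributed and bounded. Their variances are at least $M^{-3}$ for $t\ge t_0$. The Berry–Esseen theorem, consistency of the sample variance and part (i) give the pointwise statement.

For the band we use Chernozhukov et al. (2017, Proposition 2.1, Section 4 and Lemma A.1). Consider $n$ independent, identically distributed vectors in $\mathbb R^N$ with uniformly bounded coordinates and with variances bounded away from zero. Suppose that $\log^7(Nn)=o(n)$. Their results give the following.

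- The law of the centered, normalized sum is within $o(1)$ of the Gaussian law with the same covariance, uniformly over rectangles.
- The same is true, in probability, of the conditional law of the Gaussian multiplier sum.
- Moving the faces of a rectangle by $\varepsilon$ changes its Gaussian probability by $O(\varepsilon\sqrt{\log(2N)})$.

Here $N\le K$. By (3), $\log^7(Kn)=o(n)$ and $\sqrt{nL}\cdot s\ell L^5/n_0\to0$. The bias in part (i) is thus negligible, and the band has the stated coverage.

(iii) Apply the first step of part (i) with $k_0=0$ and with $k_0=K+1$. With probability tending to one, $k_m=0$ and $k_w=K+1$, so $(\tilde w,\tilde m)=(\hat w,\hat m)$. Summing (S5) and using Lemma S1(a),
$$\max_k|\hat w_kG_k-1|\lesssim\sqrt L\|\hat c-c\|,\qquad \max_{k\le t}|S_k\hat m_k^t-S_t|\lesssim\sqrt L\|\hat h-h\| .$$
By (4) and (S1), $\phi_t$ is Lipschitz in $w$ and in $m$ for the maximum norm. Since $G_k,S_k\ge1/M$, Proposition 1 gives $E(\tilde\phi_t-\phi_t^*)^2\lesssim L\delta^2\to0$. Chebyshev's inequality, part (i) and $n_1/n\to1$ finish the proof. ∎

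**Proof of Proposition 4.** The indicators (10) satisfy (1) and Assumption 1, and their target in period $k$ is $W_{ak}$. By Proposition 3(i) and Hoeffding's inequality,
$$\hat\nu-\nu=\beta+\xi,\qquad \xi=(P_3-E)\tilde\phi,\qquad \|\beta\|_\infty=o_p(n^{-1/2}),\qquad \|\xi\|_\infty=O_p(\sqrt{L/n}).$$
All the sequences in $\nu,\hat\nu,\beta,\xi$ and $\tilde\phi$ are tame.

The entries of $\nu$ lie in $[1/M,1]$, and $1/M\le\sum_kq_{ak}\le\log M$. Also
$$-\partial_\theta\Psi(\theta;\nu)=\sum_k\frac{W_{1k}W_{0k}\mathrm e^\theta}{(W_{1k}\mathrm e^\theta+W_{0k})^2}(W_{1k}q_{1k}+W_{0k}q_{0k}).$$
Hence $\theta^*$ is unique, $|\theta^*|\lesssim1$, and $-\partial_\theta\Psi$ is bounded away from zero on bounded sets of $\theta$.

Let $\nu_k=(W_{0k},W_{1k},S_{0,k-1},S_{1,k-1})$. We can write
$$\Psi(\theta;\nu)=\sum_a\sum_kF_a(\theta,\nu_k)\,\nabla S_{ak},$$
where each $F_a$ is smooth on $\mathbb R\times[1/(2M),2]^4$. A direct bound and summation by parts give
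$$\Big|\sum_kv_k\nabla v_k'\Big|\le2\min\big(\|v\|_\infty|v'|_{\rm BV},\ |v|_{\rm BV}\|v'\|_\infty\big). \tag{S9}$$
Consider bounded $\theta$ and tame $\nu$ in this range. By (S9), $|\partial_\nu\Psi[v]|\lesssim\|v\|_\infty$. Also by (S9), each of $\Psi$, $\partial_\theta\Psi$ and $\partial_\nu\Psi[\tilde\phi]$ is Lipschitz in $(\theta,\nu)$ for the maximum norm, uniformly in $K$. It follows that $\hat\theta-\theta^*=o_p(1)$.

Put $v=\hat\nu-\nu$. Taylor expansion of $F_a$ gives
$$\Psi(\theta^*;\hat\nu)=\partial_\nu\Psi[v]+\mathcal Q[v,v]+O(\|v\|_\infty^2),\qquad
\mathcal Q[v,v']=\sum_{a,k}\partial_2F_a(\theta^*,\nu_k)[v_k]\,\nabla v'_{ak}.$$
Here $\partial_2$ differentiates in the second argument, and $v'_{ak}$ is the component of $v'$ corresponding to $S_{ak}$. By (S9), the terms involving $\beta$ are $O(\|\beta\|_\infty)$. The term $\mathcal Q[\xi,\xi]$ is a V-statistic whose kernel is bounded and has mean zero in each argument, so it is $O_p(1/n)$. Finally, $\|v\|_\infty^2=o_p(n^{-1/2})$. Therefore
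$$\Psi(\theta^*;\hat\nu)=(P_3-E)\,\partial_\nu\Psi[\tilde\phi]+o_p(n^{-1/2}).$$

The mean value theorem in $\theta$ gives the expansion. The bounds after (S9) show that $|\chi|\lesssim1$, and that the plug-in version of $\chi$ is uniformly within $o_p(1)$ of $\chi$. This proves consistency of $\hat\sigma^2$. Coverage follows from the Berry–Esseen theorem, conditionally on $\mathcal D_1$ and $\mathcal D_2$. ∎

**Proof of Proposition 5.** The indicators satisfy (1), and Assumption 1 holds for large $M$. Given $X$ and $Q_{k-1}=1$, an event is observed in $(u_{k-1},u_k]$ with probability $\int_{u_{k-1}}^{u_k}\lambda^U\,\mathrm du+O(K^{-2})$. The analogous formula holds for censoring. Hence the hazards (2) satisfy
$$h_k(X)=\int_{u_{k-1}}^{u_k}\lambda^U(u|X)\,\mathrm du+O(K^{-2}),\qquad c_k(X)=\int_{u_{k-1}}^{u_k}\lambda^C(u|X)\,\mathrm du+O(K^{-2}).$$

In the first case of the proposition take $k_0=0$. In the second, take $k_0$ with $u^*\in(u_{k_0-1},u_{k_0}]$. The coefficient functions are bounded, by the eigenvalue condition. Define the coefficient arrays by integrating them over the cells of the relevant window, using zero for the event coefficients in cell $k_0$. These arrays belong to $\mathcal B$ for large $M$. Their total approximation error is $O(1/K)\le1/n$. Thus Scenario $k_0$ holds.

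Moreover, $E\{S_k(X)\}=S_a(u_k)+O(1/K)$, and the discrete risk-set weights equal $W_a(u_k)+O(1/K)$. The functions $S_a$ and $W_a$ are Lipschitz. By (S9) and a Riemann sum approximation, the discrete and continuous versions of $\Psi$ differ by $O(1/K)$ on bounded sets of $\theta$, and so do their roots. All these errors are $o(1/n)$, and are absorbed in the remainders of Propositions 3 and 4. ∎

**Proof of Proposition 6.** In part (i), take $r=0$ and $k=1$. Let $y(X)$ satisfy $Ey=0$ and $|y|\le1/4$, and put $\tau=Ey^2$. Set
$$1-c_r=(1+y)/2,\qquad h_k=(1+y-\tau)/2 .$$
If $r>0$, set $\pi=1/2$. Set all other hazards to zero, and hold the outcome distribution in the other arm fixed. Assumption 1 holds, and $S_{aK}=(1+\tau)/2$. The null law, given by $y=0$, satisfies all working models.

There are three informative outcomes: exit in period $r$, an event in period $k$, and survival. Their likelihood ratios against the null are
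$$1-y,\qquad 1+(2-\tau)y+(y^2-\tau),\qquad 1+\tau y-(y^2-\tau). \tag{S10}$$
We choose a prior on $y$, with $\tau$ fixed, whose $n$-sample mixture is within $o(1)$ of the null in total variation. Under the null, the interval then contains both $1/2$ and $(1+\tau)/2$ with probability at least $1-2\alpha-o(1)$. We may therefore take $\ell_*=\tau/2$.

(i) Put $\varepsilon^2=\log p/(8n)$ and $s'=\min\{s-1,\lfloor1/(4\varepsilon)\rfloor\}$. Let $y=\varepsilon\sum_{j\in\mathcal S}X_j$, where $\mathcal S$ is a uniformly chosen set of size $s'$. Scenario $0$ holds, and $\tau=s'\varepsilon^2$.

For two sets with $i$ common elements, $Eyy'=\varepsilon^2i$ and $\operatorname{cov}(y^2,y'^2)=2\varepsilon^4i(i-1)$. Odd moments vanish. The three outcomes have null probabilities $1/2,1/4,1/4$. By (S10), the null expectation of the product of the two likelihood ratios is at most
$$1+\tfrac32\varepsilon^2i+\varepsilon^4i^2\le1+2\varepsilon^2i .$$
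The overlap $i$ is hypergeometric, so its moment generating function is at most the binomial one (Hoeffding 1963, Theorem 4). One plus the chi-squared divergence of the mixture from the null is therefore at most
$$E\exp(2n\varepsilon^2i)\le\Big(1+\frac{s'p^{1/4}}{p-1}\Big)^{s'}\to1 .$$
Finally, $\tau\gtrsim\min\{s\log p/n,\sqrt{\log p/n}\}$.

(ii) Let $y(x)=-y(-x)=\pm1/4$, with independent fair signs for different pairs $\{x,-x\}$. Then $y^2=\tau=1/16$, and each ratio in (S10) has prior mean 1. The observations fall in distinct pairs except with probability at most $n^22^{2-p}\to0$. When they do, the likelihood ratio of the mixture equals 1. ∎
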